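# Outcome-Driven Variational Inference via a Single Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudner et al. [8] showed that inferring how to reach a desired outcome at an unknown time is a reinforcement learning problem: up to a constant, the KL divergence to the posterior is the negative of a value function with a variational discount factor. Their proof expands the divergence into infinite sums and reassembles them through five lemmas and two propositions. In this paper, we give a short proof that needs none of these. We treat the decision to stop as part of each step, so that the log importance weight of an episode is a return. Bayes' rule then gives the divergence, splitting off the first step gives the Bellman equations, and one two-sided bound gives the discounted series. The proof uses only $\log z\le z-1$ and basic properties of the integral. It covers general state and action spaces, arbitrary termination distributions and infinite divergences.

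## 1 Introduction

Outcome-driven reinforcement learning [8] specifies a task by a state to be reached. The agent conditions a model of its trajectory on arriving there at an unknown time, and approximates the posterior with a policy $\pi$ and a termination distribution $q_T$. The main theorem of the framework [8, Theorem 1] states that the quality of this approximation is measured by a value function. That function obeys a Bellman recursion and can therefore be learned from single transitions.

The original proof first conditions on the termination time. This separates the objective into a likelihood, a divergence between trajectories and a divergence between termination times, and each must then be rewritten as a sum over steps. Doing so takes an induction for survival probabilities (Lemmas 1–2 of [8]), an expansion of the divergence between termination times (Lemmas 3–5), and the regrouping of a double series (Propositions 3–4). The result is finally folded into a recursion.

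We instead take the logarithm of the density ratio before averaging over anything. Along each episode it is already a finite sum over steps, so no rewriting is needed. Reading a log-weight as a return is an established idea [3, 12], which we apply to the stopping decisions as well as to the actions.

**Contributions.** We give a self-contained proof of Theorem 1 of [8], and of the series formula stated after it, in three short steps (Appendix A.1). Two side results are not needed for that proof. We show that the same argument allows termination to depend on the state and action. We also show that our integrability condition says exactly that the evidence lower bound used in [8] is defined, and that the series formula can fail without it. The separate policy iteration theorem of [8] is not considered here.

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces. The dynamics $p_d(s'\mid s,a)$, the action prior $p(a\mid s)$ and the policy $\pi(a\mid s)$ are densities with respect to fixed $\sigma$-finite measures. We fix an initial state $s_0$ and an outcome $g$, and write $\ell(s,a)\doteq p_d(g\mid s,a)$. We set $\log0=-\infty$ and $\log^+=\max(\log,0)$, write $\mathbb E[Y;B]$ for $\mathbb E[Y\,\mathbb I_B]$, and omit terms whose weight is zero.

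**Outcome-Driven Inference.** An episode is a tuple $x=(t,a_0,s_1,\dots,s_t,a_t)$. Given probability distributions $p_T$ and $q_T$ on $\mathbb N_0$, its prior and variational densities are

$$
\begin{aligned}
p(x)&\doteq p_T(t)\,p(a_t\mid s_t)\prod_{k<t}p_d(s_{k+1}\mid s_k,a_k)\,p(a_k\mid s_k),\\
q(x)&\doteq q_T(t)\,\pi(a_t\mid s_t)\prod_{k<t}p_d(s_{k+1}\mid s_k,a_k)\,\pi(a_k\mid s_k).
\end{aligned}\tag{1}
$$

The posterior is $p(x\mid s_0,g)\doteq p(x)\,\ell(s_t,a_t)/p(g\mid s_0)$. We assume throughout that it exists, that is, that the normalizer satisfies $0<p(g\mid s_0)<\infty$. The inference problem is to minimize $\mathbb D_{\mathrm{KL}}(q\,\|\,p(\cdot\mid s_0,g))$ over any given family of pairs $(\pi,q_T)$.

**Stopping Decisions.** As in [8], the termination distribution is parameterized by Bernoulli variables $\Delta_1,\Delta_2,\dots$, where the value $1$ means "stop":

$$
q_T(t)=q_{\Delta_{t+1}}(1)\prod_{k<t}q_{\Delta_{k+1}}(0).\tag{2}
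$$

The same holds for $p_T$. Beyond the end of a bounded support we set the stopping probability to $1$. We write $\gamma_t\doteq q_{\Delta_{t+1}}(0)$ and $w_t\doteq\gamma_0\cdots\gamma_{t-1}$.

Under $\mathbb E_{t,s}$, we start from $S_t=s$, follow $\pi$ and $p_d$ forever, and independently draw each $\Delta_{k+1}\sim q_{\Delta_{k+1}}$. Let $T$ be the first $k\ge t$ with $\Delta_{k+1}=1$. It is almost surely finite because $q_T$ has total mass one. We abbreviate $\ell_k\doteq\ell(S_k,A_k)$ and $\mathbb E\doteq\mathbb E_{0,s_0}$. Under $\mathbb E$, the episode up to time $T$ has density $q$.

**Integrability.** We call $(t,s)$ *regular* if $\mathbb E_{t,s}[\log^+\ell_T]<\infty$. Every pair is regular when $\ell$ is bounded, as it is for all discrete state spaces. In general, an episode started at a regular pair almost surely visits only regular pairs, by the Markov property. Regularity of $(0,s_0)$ is implicit in [8], since it is the condition under which the evidence lower bound has a meaning (Proposition 1).

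## 3 The Log-Weight as a Return

In this section, we identify the logarithm of the importance weight $p(x)\ell(s_t,a_t)/q(x)$ with a return. We first recall the case of a known termination time and then state the general result.

### 3.1 Warm-up: A Known Termination Time

If $p_T$ and $q_T$ are both concentrated at $n$, the dynamics cancel in (1) and the log-weight is

$$
\log\ell(s_n,a_n)+\sum_{k=0}^n\log\frac{p(a_k\mid s_k)}{\pi(a_k\mid s_k)}.
$$

Each choice earns the log-ratio of its prior probability to its variational probability, and the last step also earns the log-likelihood of the outcome. This is the usual fixed-horizon calculation [3].

### 3.2 An Unknown Termination Time

By (2), an unknown termination time only adds one binary choice to each step. We reward that choice by the same rule and define

$$
\rho_k\doteq\frac{p(A_k\mid S_k)\;p_{\Delta_{k+1}}(\Delta_{k+1})}{\pi(A_k\mid S_k)\;q_{\Delta_{k+1}}(\Delta_{k+1})},
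\qquad
X_k\doteq\log\rho_k+\Delta_{k+1}\log\ell_k .
$$

The return and its value are

$$
G_t\doteq\sum_{k=t}^{T}X_k=\log(\rho_t\cdots\rho_T)+\log\ell_T,
\qquad
V_t^\pi(s)\doteq\mathbb E_{t,s}[G_t].\tag{3}
$$

**Theorem 1** (Rudner et al. [8])**.** *Let $(0,s_0)$ be regular, and define*

$$
\begin{aligned}
\kappa(s)&\doteq\mathbb D_{\mathrm{KL}}\big(\pi(\cdot\mid s)\,\|\,p(\cdot\mid s)\big),\\
r_t(s,a)&\doteq(1-\gamma_t)\log p_d(g\mid s,a)-\mathbb D_{\mathrm{KL}}\big(q_{\Delta_{t+1}}\,\|\,p_{\Delta_{t+1}}\big),\\
Q_t^\pi(s,a)&\doteq r_t(s,a)+\gamma_t\,\mathbb E_{p_d(s'\mid s,a)}\big[V_{t+1}^\pi(s')\big].
\end{aligned}
$$

*Then the following statements hold, with $V^\pi$ allowed to equal $-\infty$.*

1. *The divergence to the posterior is*
$$
\mathbb D_{\mathrm{KL}}\big(q\,\|\,p(\cdot\mid s_0,g)\big)=-V_0^\pi(s_0)+\log p(g\mid s_0).\tag{4}
$$
*The last term involves neither $\pi$ nor $q_T$, so the minimizers of the divergence are the maximizers of $V_0^\pi(s_0)$.*

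2. *At every regular pair $(t,s)$,*
$$
V_t^\pi(s)=\mathbb E_{\pi(a\mid s)}\big[Q_t^\pi(s,a)\big]-\kappa(s).\tag{5}
$$

3. *The value is the discounted sum of regularized rewards:*
$$
V_0^\pi(s_0)=\mathbb E\Big[\sum_{t=0}^\infty w_t\big(r_t(S_t,A_t)-\kappa(S_t)\big)\Big].\tag{6}
$$

*Proof.* See Appendix A.1. ∎

Parts 1 and 2 are Theorem 1 of [8], where $V_t^\pi(s_t)$ is written $V^\pi(s_t,g;q_T)$. Their proofs involve no infinite series and no limit. A recursion over an infinite horizon does not determine its solution, however: if every $w_t$ is positive, adding $C/w_t$ to $V_t^\pi$ gives another one. Part 3 shows that our solution is the one intended in [8].

Since divergences are nonnegative, (4) gives the bound $V_0^\pi(s_0)\le\log p(g\mid s_0)$. Taking $q_T=p_T$ geometric with continuation probability $\gamma$ gives $r_t=(1-\gamma)\log\ell$ and $w_t=\gamma^t$, which is the fixed-discount corollary of [8].

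## 4 Scope of the Argument

In this section, we record an extension that comes with the proof, and then examine the regularity condition.

### 4.1 State-Dependent Termination

The family (1) makes $T$ independent of the states and actions. The algorithm of [8], by contrast, computes its discount factor from the current transition. Our proof does not rely on this independence.

**Corollary 1.** *Draw $\Delta_{t+1}$ from a kernel $q_{\Delta_{t+1}}(\cdot\mid S_t,A_t)$, and use these kernels in (2) to define $q(x)$. If $T$ is almost surely finite from every starting pair, then Theorem 1 holds with $\gamma_t(s,a)=q_{\Delta_{t+1}}(0\mid s,a)$ and $w_t=\prod_{k<t}\gamma_k(S_k,A_k)$.*

*Proof.* See Appendix A.2. ∎

### 4.2 The Role of Regularity

The derivation in [8] starts from the evidence lower bound $\mathbb E[\log\ell_T]-\mathbb D_{\mathrm{KL}}(q\,\|\,p)$ and expands its two terms separately. Theorem 1 covers every case in which this expression is defined.

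**Proposition 1.** *The expression $\mathbb E[\log\ell_T]-\mathbb D_{\mathrm{KL}}(q\,\|\,p)$ is defined in the extended reals if and only if $(0,s_0)$ is regular. Without regularity, the two sides of (6) can be finite and different.*

*Proof.* See Appendix A.3. ∎

## 5 Related Work

The model and Theorem 1 are due to Rudner et al. [8], who build on planning as inference with a random horizon [11]. The earlier idea closest to our proof is that of Weber et al. [12], who cast variational inference as reinforcement learning by using log density ratios as rewards. Levine [3] presents the cancellation of the dynamics and interprets discounting as termination. Identities between values and trajectory divergences also appear for generative flow networks, where transitions are deterministic [7, 10]. We claim none of these ideas. Our contribution is a short and complete derivation of Theorem 1 from them.

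Several recent papers compute divergences between randomly stopped trajectories by cancelling common factors. Liu [4] does so for finite MDPs with geometric killing, and Milosevic et al. [5, 6] do so for survival and reset processes. In these works the two laws share their stopping mechanism, so its factors cancel. In Theorem 1 the two mechanisms differ, and the episode length need not have a finite mean.

In information theory, formulas such as (6) are known as chain rules on rooted trees. They are derived from the leaf-average node-sum interchange theorem of Rueppel and Massey [9]. Böcherer and Amjad [1] treat finite trees, and Hirschler and Woess [2] treat countable trees under summability assumptions that justify rearranging the sums. One could also reach (6) by combining the general chain rule for relative entropy with its convergence along a filtration. We use neither route. The elementary bound (A.3) below takes their place.

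## 6 Conclusion

We proved the outcome-driven variational inference theorem by following one random variable, the log-weight of an episode. Its mean is the evidence lower bound, its first step gives the Bellman equations, and the means of its truncations are the partial sums of the discounted objective. The divergence between termination distributions never has to be computed, which is why the proof also applies when termination depends on the state and action.

# Supplementary Material

## A Proofs & Derivations

### A.1 Divergence, Bellman Equations & Discounted Series

**Theorem 1** (Outcome-Driven Variational Inference)**.** *If $(0,s_0)$ is regular, then the value (3) satisfies (4) and (6), and it satisfies (5) at every regular pair.*

*Proof.* For probability densities $u,v$ and an event $B$, the inequality $\log z\le z-1$ gives

$$
\mathbb E_u\big[\log(v/u);B\big]\le v(B)-u(B).\tag{A.1}
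$$

Taking $B$ to be the whole space, and then $\{v>u\}$, shows that a log density ratio has mean at most $0$ and has an integrable positive part. Every return or part of a return below is bounded above by $\log^+\ell_T$ plus a fixed number of such positive parts. By regularity, all their expectations therefore exist in $[-\infty,\infty)$, and they may be added and computed by conditioning.

**1. Bayes' rule.** Insert (2) into (1). The dynamics cancel, so $p(x)/q(x)=\rho_0\cdots\rho_T$ for the sampled episode $x$. Hence

$$
\log\frac{q(x)}{p(x\mid s_0,g)}=-G_0+\log p(g\mid s_0).
$$

Taking expectations gives (4).

**2. The first step.** By (3),

$$
G_t=X_t+\mathbb I\{\Delta_{t+1}=0\}\,G_{t+1}.
$$

Condition on $S_t=s$ and $A_t=a$. Averaging the first term over $\Delta_{t+1}$ gives

$$
\mathbb E_{t,s}[X_t\mid A_t=a]=r_t(s,a)-\log\frac{\pi(a\mid s)}{p(a\mid s)}.\tag{A.2}
$$

With probability $\gamma_t$ the episode continues afresh from $(t+1,S_{t+1})$, so the second term has conditional mean $\gamma_t\,\mathbb E_{p_d(s'\mid s,a)}[V_{t+1}^\pi(s')]$. The two means add up to $Q_t^\pi(s,a)-\log\frac{\pi(a\mid s)}{p(a\mid s)}$. Averaging over $a\sim\pi(\cdot\mid s)$ gives (5).

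**3. The first $n$ steps.** Let $R_n\doteq\sum_{t<n}\mathbb I\{T\ge t\}X_t$, so that $G_0=R_n+\mathbb I\{T\ge n\}G_n$. Given $S_0,A_0,\dots,S_t$, the event $\{T\ge t\}$ has probability $w_t$. Thus (A.2) gives

$$
\mathbb E[R_n]=\sum_{t<n}\mathbb E\big[w_t\big(r_t(S_t,A_t)-\kappa(S_t)\big)\big].
$$

On $\{T<n\}$ we have $R_n=G_0$. On $\{T\ge n\}$ we apply (A.1) once to the past and once to the future.

- *Past.* Here $R_n=\log(\rho_0\cdots\rho_{n-1})$. This is the log-ratio of the prior and variational densities of the first $n$ steps, and those steps determine the event $\{T\ge n\}$. Hence $\mathbb E[R_n;T\ge n]\le\sum_{t\ge n}p_T(t)$.
- *Future.* Here $G_n=\log(\rho_n\cdots\rho_T)+\log\ell_T$. Given the first $n$ steps, the first term is the log-ratio of the prior and variational densities of the remaining episode, so its mean is at most $0$. Hence $\mathbb E[G_n;T\ge n]\le\mathbb E[\log^+\ell_T;T\ge n]$.

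Together these give

$$
\mathbb E[G_0]-\mathbb E[\log^+\ell_T;T\ge n]\;\le\;\mathbb E[R_n]\;\le\;\mathbb E[G_0;T<n]+\sum_{t\ge n}p_T(t).\tag{A.3}
$$

Since $T<\infty$ almost surely, both ends tend to $\mathbb E[G_0]$, even when this is $-\infty$. On the left we use dominated convergence, and on the right we use monotone convergence for the positive and negative parts of $G_0$. This proves (6) with the sum outside the expectation.

Finally, the positive part of the $t$-th summand is at most $w_t(1-\gamma_t)\log^+\ell_t$, and the means of these bounds sum to $\mathbb E[\log^+\ell_T]<\infty$. Tonelli's theorem, applied to positive and negative parts, therefore moves the sum inside. ∎

### A.2 State-Dependent Termination

*Proof of Corollary 1.* Put $q_{\Delta_{k+1}}(\Delta_{k+1}\mid S_k,A_k)$ in the denominator of $\rho_k$. Besides the finiteness of $T$, Appendix A.1 uses three properties of the sampling scheme:

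- the identity $p(x)/q(x)=\rho_0\cdots\rho_T$;
- an episode that has not stopped before step $t$ continues with the law of one started at $(t,S_t)$;
- the event $\{T\ge t\}$ has probability $w_t$ given $S_0,A_0,\dots,S_t$.

All three hold by construction, so the proof applies unchanged. ∎

### A.3 The Role of Regularity

*Proof of Proposition 1.* If $(0,s_0)$ is regular, the expression is defined in $[-\infty,\infty)$. Suppose that it is not regular. We have $\mathbb E[e^{G_0}]\le p(g\mid s_0)<\infty$, so $G_0^+$ is integrable. The bound $\log^+\ell_T\le G_0^++\log^+(q(x)/p(x))$ then forces $\mathbb D_{\mathrm{KL}}(q\,\|\,p)=\infty$. Since $\mathbb E[\log\ell_T]$ is $+\infty$ or undefined, the difference is undefined.

For the second claim, take $\mathcal S=[0,2]$, $\mathcal A=\{0,1\}$, $s_0=1$, $g=0$ and $p_T(t)=q_T(t)=2^{-t-1}$. From $s\in(0,1]$, action $1$ leads to a uniform point of $[0,s^2]$. Every other state–action pair leads to a uniform point of $(1,2]$. The policy always takes action $1$. The prior takes it with probability $s/(1-\log s)^2$ on $(0,1]$, and with probability $1$ elsewhere.

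The function $h(s)\doteq p(1\mid s)\,s^{-2}$ integrates to $1$ over $(0,1]$, and $h(1)=1$. Only episodes that stay in $(0,1]$ and always take action $1$ contribute to $p(g\mid s_0)$. For these, $p(x)\ell(s_t,a_t)\le p_T(t)\prod_{k=1}^t h(s_k)$, with equality when $t=0$. Hence $\frac12\le p(g\mid s_0)\le1$, and the posterior exists.

Let $U_k\doteq-\log S_k$ and $C_k\doteq2\log(1+U_k)$. Under $\pi$ we have $U_0=0$ and $U_{k+1}=2U_k+\xi_k$, where the $\xi_k$ are independent exponential variables of mean $1$. Thus $\mathbb E[U_k]=2^k-1$, and Jensen's inequality gives $\mathbb E[C_k]\le2k\log2$. It follows that $c\doteq\sum_k2^{-k}\,\mathbb E[C_k]$ is finite.

Here $r_k(S_k,A_k)=U_k$ and $\kappa(S_k)=U_k+C_k$, so the right side of (6) equals $-c$. On the other hand,

$$
G_0=2U_T-\sum_{k\le T}(U_k+C_k)=\sum_{k<T}\xi_k-\sum_{k\le T}C_k,
$$

so the left side equals $\mathbb E[T]-c=1-c$. ∎

**Remark 1.** Part 1 of Theorem 1 does not need regularity, since $G_0^+$ is always integrable. Neither does Part 2, at almost every visited pair, provided the one-step divergences are finite. In that case $\log\rho_t$ is integrable under $\mathbb E_{t,s}$. If $G_t^+$ is integrable, then so is $(G_t-\log\rho_t)^+$, which equals $\log^+\ell_t$ when $\Delta_{t+1}=1$ and $G_{t+1}^+$ when $\Delta_{t+1}=0$. This justifies Step 2 at $(t,s)$ and passes the integrability on to almost every successor.
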